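\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\FAP}{{\rm FAP}}
\newcommand{\E}{\mathbb E}
\newcommand{\sP}{\mathsf P}
\newcommand{\bw}{\bm\omega}
\newcommand{\cK}{\mathcal K}

\title{Significance levels of the multi-frequency periodogram:\\ a false alarm law that is asymptotically exact at every threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximum of the periodogram obtained by fitting $n$ sinusoids with free frequencies to Gaussian noise. Its false alarm probability is currently estimated by Baluev's Rice-type formula, which is proportional to $W^ne^{-z}z^{3n/2-1}$, where $W$ is the normalized bandwidth and $z$ is the threshold.

We replace this estimate by an explicit law and prove that its \emph{relative} error tends to zero uniformly over all $z\ge0$. The result holds for every fixed $n$, for known or unknown noise variance, and without any separation of the frequencies. The time sampling must satisfy one condition on the spectral window, which admits uneven data with periodic gaps. For even sampling, and for random sampling with $W$ polynomial in the number of data, the error decreases as a power of $W$.

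It follows that, under this condition, the Rice-type formula is an asymptotic upper bound. For $n\ge2$, however, it is too large by a factor of order $(\log W)^{n-1}$ at every fixed significance level, and it becomes exact only when $z/\log W\to\infty$.
\end{abstract}

\section{Introduction}
Radial velocities of planetary systems and light curves of pulsating stars often carry several periods at once. A natural way to search for them is to fit $n$ sinusoids jointly \citep{Foster95}. The resulting decrease of $\chi^2$ is the multi-frequency periodogram. To use it as a test, one needs the false alarm probability ($\FAP$): the probability that noise alone lifts its maximum above a level $z$.

The single-frequency problem is well studied. \citet{TW84} obtained a Gumbel limit for even sampling. \citet{Baluev08}, building on \citet{Davies87}, expressed the significance for uneven sampling through
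\begin{equation}
\tau(z)=W\sqrt z\,e^{-z},
\end{equation}
where $W$ is the frequency range multiplied by the effective time span. For general $n$, \citet{Baluev13a} used the generalized Rice method to derive
\begin{equation}\label{rice}
\FAP(z)\lesssim M(z)=A_ne^{-z}z^{3n/2-1},\qquad
A_n=\frac{W^n\,\Gamma(3/2)^n}{n!\,\Gamma(3n/2)} ,
\end{equation}
so that $A_2=\pi W^2/16$. This formula calibrates the FREDEC algorithm \citep{Baluev13b}. Its derivation discards the spectral leakage and comes with no error bound. Its use with an unknown noise variance rests on an analogy with $n=1$ and is limited to $z$ much smaller than the number of data. In later work, \citet{Kharin20} approximates the contributions of superfluous sinusoids by independent Gumbel variables, assuming orthogonality. \citet{SW26} develop the double periodogram for close frequencies, but leave its significance aside. We know of no earlier result that gives the $\FAP$ for $n\ge2$ with a small relative error at all levels.

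Here we prove such a result. We start from the tube method \citep{Hotelling39,Weyl39}, in the form that counts only the global maximizer \citep{TTA05,AW08}. It gives an exact but implicit formula, which contains the probability that a given critical point is the global maximum. Replacing this probability by one leads to Rice-type estimates. Our main task is to evaluate it.

Section~\ref{sec_def} defines the statistics and the sampling condition. Section~\ref{sec_mot} explains what (\ref{rice}) misses and introduces the new law. The theorem is stated and proved in Section~\ref{sec_conf}. We compare it with (\ref{rice}) in Section~\ref{sec_comp} and give examples of time sampling in Section~\ref{sec_ex}.

\section{Multi-frequency periodogram}\label{sec_def}
The data are $N$ measurements at times $t_i$, with independent centred Gaussian errors of variances $1/w_i$. We shift and rescale the time so that $|t_i|\le1$. Let $\nu$ be the probability measure with masses proportional to $w_i$ at $t_i$. We identify a function with its vector of sampled values and use the scalar product $(h,h')=\sum w_ih_ih'_i/\sum w_i$, with norm $\|h\|$. The maximum of $|h|$ on $[-1,1]$ is denoted by $\|h\|_\infty$. After the data are multiplied by $(\sum w_i)^{1/2}$, the noise is a standard Gaussian vector in this Euclidean space.

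The angular frequencies range over $\Omega=[\omega_{\min},\omega_{\max}]\subset[0,\infty)$. If $\bar t$ and $\sigma_t^2$ are the mean and variance of $\nu$, the bandwidth in (\ref{rice}) is
\[
W=\sigma_t|\Omega|/\sqrt\pi .
\]

For a finite multiset $\Lambda$ of real numbers, let $\mathcal E(\Lambda)$ be the span of the functions $t^je^{i\lambda t}$, where $\lambda\in\Lambda$ and $j\ge0$ is less than the multiplicity of $\lambda$. The \emph{base model} $\mathcal B$ consists of the real elements of $\mathcal E(\Lambda_0)$, for a given symmetric multiset $\Lambda_0\subset[-\omega_{\max},\omega_{\max}]$ of size $q\ge0$. This covers a floating mean, a polynomial trend, and sinusoids of known frequencies. Under the null hypothesis the data are noise plus an element of $\mathcal B$.

Let $\chi_0^2$ be the squared distance from the data to $\mathcal B$. Let $\chi_n^2$ be the squared distance to the set of functions
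\[
h_0(t)+\sum_{k=1}^n(a_k\cos\omega_kt+a'_k\sin\omega_kt),\qquad h_0\in\mathcal B,\quad\omega_k\in\Omega .
\]
Put $d=3n$ and $m=N-q-d$. We consider two statistics,
\begin{equation}
z_{\max}=\tfrac12(\chi_0^2-\chi_n^2),\qquad z^*_{\max}=m\,z_{\max}/\chi_n^2 .
\end{equation}
The second one applies when the variances are known only up to a common factor. The maximum of the periodogram $z_3$ of \citet{Baluev13a} is an increasing function of it. In either case $\FAP(z)$ is the null probability that the statistic exceeds $z$.

Write $\hat\nu(\omega)=\int e^{i\omega t}d\nu$ for the spectral window, and use the same notation for densities. Our assumption on the sampling is the following.

\medskip\noindent\textbf{Condition S$(K,\eta)$.} \emph{There is a probability density $\rho\le K$ on $[-1,1]$ such that $|\hat\nu(\omega)-\hat\rho(\omega)|\le\eta$ for $|\omega|\le2\omega_{\max}+1/\eta$.}
\medskip

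The density may depend on $N$ and may have any number of gaps. Thus the window may have aliases whose height does not tend to zero.

\section{Statistical issues coming from the competition of peaks}\label{sec_mot}
We first give an informal motivation. The multi-frequency maximum should be close to the sum of the $n$ tallest single-frequency peaks; \citet{Baluev13a} used this approximation to speed up simulations. But \emph{any} $n$ peaks produce a local maximum, and the Rice method counts each such combination whose sum exceeds $z$. One tall peak can be completed in many ways, so a single false alarm is counted many times. A combination should be counted only if no other peak exceeds its weakest member. If that member has height $y$, this should happen with probability about $e^{-\tau(y)}$.

This suggests the following definition. Let $\bm D=(D_1,\dots,D_n)$ have the Dirichlet density proportional to $\prod\sqrt{D_k}$ on the simplex $\sum D_k=1$, and let $D_{\min}=\min D_k$. Put
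\begin{align}
P(z)&=\int_z^\infty p_0(Z)R(Z)\,dZ,\qquad p_0(Z)=A_nZ^{d/2-1}g(Z),\label{law}\\
R(Z)&=\E\Big[e^{-\tau(ZD_{\min})}\prod_{k=1}^n\Big(1-\frac1{2ZD_k}\Big)_+\Big].\nonumber
\end{align}
Here $g(Z)=e^{-Z}$ for the statistic $z_{\max}$, while for $z^*_{\max}$
\begin{equation}\label{student}
g(Z)=\frac{\Gamma((m+d)/2)}{\Gamma(m/2)\,(m/2)^{d/2}}\Big(1+\frac{2Z}m\Big)^{-(m+d)/2}.
\end{equation}

For known variance, $P$ has an exact interpretation. Take a Poisson process on $(1/2,\infty)$ with intensity $-\tau'(y)=\tau(y)(1-1/(2y))$. Its $n$ largest points $y_1>\dots>y_n$ have density $e^{-\tau(y_n)}\prod(-\tau'(y_k))$. Substituting $y_k=ZD_k$ shows that $P(z)$ is the probability that there are at least $n$ points and the $n$ largest sum to more than $z$. For $z\ge1$ this gives $P(z)=1-e^{-\tau(z)}$ if $n=1$. If $n=2$, conditioning on the second point gives
\begin{equation}\label{double}
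P(z)=1-\big(1+\tau(\tfrac z2)\big)e^{-\tau(z/2)}
+W^2e^{-z}\int_{1/2}^{z/2}\sqrt{y(z-y)}\Big(1-\frac1{2y}\Big)e^{-\tau(y)}dy .
\end{equation}

\section{Asymptotic significance levels}\label{sec_conf}
\begin{theorem}\label{main}
For every $n\ge1$, $q\ge0$ and $K$ there are constants $c,C>0$ with the following property. Suppose that Condition S$(K,\eta)$ holds, $W\ge3$, and
\[
\Delta:=\eta\log W+\sqrt{(\log W)^3/N}+W^{-c}\le1/C .
\]
Then, for each of the statistics $z_{\max}$ and $z^*_{\max}$,
\[
\sup_{z\ge0}\left|\frac{\FAP(z)}{P(z)}-1\right|\le C\Delta .
\]
\end{theorem}

The proof occupies the rest of this section. All constants depend only on $n,q,K$, and $\delta$ denotes a bound of the form $CW^{-c}$ that may change from line to line. Let $b>1$ be the root of $\tau(b)=1$, so that $e^b=W\sqrt b$ and $b\sim\log W$. Condition S remains true when $\eta$ is increased. We may therefore assume that
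\begin{equation}\label{eta}
\eta\ge W^{-\gamma},\qquad N\eta^2\ge\log W,
\end{equation}
where the small constant $\gamma>0$ will be fixed in Section~\ref{sec_glob}. Put $\varepsilon=\eta b$. We may take $\varepsilon$ small and $W,N$ large, and we must show that the relative error is $O(\varepsilon+\delta)$.

\subsection{Sums of sinusoids with arbitrary frequencies}
By a \emph{signal} we mean a real element of $\mathcal E(\Lambda)$, where $\Lambda\subset[-\omega_{\max},\omega_{\max}]$ is symmetric and has at most $q+6n+6$ elements. Its frequencies are the numbers $|\lambda|$, $\lambda\in\Lambda$. A product of two signals lies in $\mathcal E(\Lambda+\Lambda')$, where the multiset of pairwise sums has at most $\ell=(q+6n+6)^2$ elements.

The amplitudes of a signal can be much larger than its norm. We avoid them by means of the Tur\'an--Nazarov inequality \citep{Nazarov93}: if $f$ is a linear combination of at most $\ell$ exponentials $e^{i\lambda t}$ with real $\lambda$, and $E$ is a subset of positive measure of an interval $I$, then
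\begin{equation}\label{TN}
\sup_I|f|\le(C_0|I|/|E|)^{\ell-1}\sup_E|f| ,
\end{equation}
with an absolute constant $C_0$. By passage to the limit, this holds for all $f\in\mathcal E(\Lambda)$ with $\#\Lambda\le\ell$. In particular $|f(t)|\le C(1+|t|)^{\ell}\|f\|_\infty$ on the real line.

For a smooth compactly supported function $\psi(\lambda)=\int k(t)e^{i\lambda t}dt$, put $[f,\psi]=\int fk\,dt$. Since $[t^je^{i\lambda t},\psi]=(-i)^j\psi^{(j)}(\lambda)$, this pairing depends only on $\psi$ near $\Lambda$. If the support of $\psi$ has bounded measure, integration by parts in the inversion formula for $k$ gives
\begin{equation}\label{mult}
|[f,\psi]|\le C\|f\|_\infty\max_{j\le\ell+2}\sup|\psi^{(j)}| .
\end{equation}
Fix a smooth cutoff $\zeta$ supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. The function $\zeta_\Lambda=1-\prod_{\lambda\in\Lambda}(1-\zeta(\cdot-\lambda))$ equals one near $\Lambda$, is supported in $\Lambda+[-1,1]$, and has bounded derivatives.

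Let $L$ be the set of numbers within distance $1$ of a point where $\max_{j\le\ell+2}|\hat\rho^{(j)}|\ge\eta$. It is compact and symmetric, and it contains $[-1,1]$. By Plancherel's identity,
\[
\sum_{k\in\mathbb Z}\sup_{[k,k+1]}|\hat\rho^{(j)}|^2\le C\int\big(|\hat\rho^{(j)}|^2+|\hat\rho^{(j+1)}|^2\big)\le CK .
\]
Hence $L$ is covered by $C\eta^{-2}$ unit intervals. Two frequencies $\omega,\omega'$ are \emph{linked} if $\omega-\omega'$ or $\omega+\omega'$ lies in $L$.

\begin{lemma}\label{orth}
\textup{(a)} $|\hat\nu^{(j)}(\omega)-\hat\rho^{(j)}(\omega)|\le C\eta$ for $j\le\ell+2$ and $|\omega|\le2\omega_{\max}+1$.

\textup{(b)} Every signal satisfies $c\|h\|_\infty\le\|h\|\le\|h\|_\infty$. In particular $c\le\sigma_t\le1$.

\textup{(c)} If no frequency of the signal $h$ is linked to a frequency of the signal $h'$, then $|(h,h')|\le C\eta\|h\|\|h'\|$.
\end{lemma}
\begin{proof}
(a) Write $t^j\zeta(t/2)=\int k_j(s)e^{ist}ds$ with a Schwartz function $k_j$. The difference in question is $i^j\int k_j(s)(\hat\nu-\hat\rho)(\omega+s)ds$. The second factor has modulus at most $\eta$ for $|s|\le1/\eta-1$, and at most $2$ elsewhere.

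(b) Let $h\ne0$. By (\ref{TN}), the subset of $[-1,1]$ where $|h|\le c\|h\|_\infty$ has length at most $1/(2K)$ if $c$ is small. So $\int h^2\rho\,dt\ge c^2\|h\|_\infty^2/2$. By (a) and (\ref{mult}),
\[
\|h\|^2-\int h^2\rho\,dt=[h^2,\zeta_{\Lambda+\Lambda}(\hat\nu-\hat\rho)]=O(\eta\|h\|_\infty^2).
\]
For the lower bound on $\sigma_t$, take $h=t-\bar t$.

(c) We have $(h,h')=[hh',\zeta_{\Lambda+\Lambda'}\hat\nu]$. On the support of the cutoff, $|\hat\nu^{(j)}|\le C\eta$ by (a) and the definition of $L$. Apply (\ref{mult}) and (b).
\end{proof}

Let $\Pi$ be the orthogonal projector onto $\mathcal B^\perp$, a space of dimension $N'=N-q$. From now on $x$ denotes the projected data, a standard Gaussian vector in $\mathcal B^\perp$. For $\bw\in\Omega^k$, $k\le n+2$, let $V(\bw)$ be the orthogonal complement of $\mathcal B$ in the space of real elements of $\mathcal E(\Lambda_0\cup\{\pm\omega_1,\dots,\pm\omega_k\})$, multiplicities being added. By Lemma~\ref{orth}(b) its dimension is $2k$. Let $\sP(\bw)$ be the orthogonal projector onto it.

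\begin{lemma}\label{lip}
$\|\sP(\bw)-\sP(\bw')\|\le C|\bw-\bw'|$.
\end{lemma}
\begin{proof}
Assume $|\bw-\bw'|\le1$, and let $\Lambda,\Lambda'$ be the two multisets. Split $\Lambda$ into groups at the gaps longer than $2$. Let $h\in V(\bw)$, let $h_1$ be its part belonging to a group $\Lambda_1$, and fix $\lambda_1\in\Lambda_1$. For $f=e^{-i\lambda_1t}h_1$ and $j\le\ell$, (\ref{mult}) gives
\[
f^{(j)}(0)=[h,\,i^j(\cdot-\lambda_1)^j\zeta_{\Lambda_1}]=O(\|h\|).
\]
The function $f$ solves $\prod_{\lambda\in\Lambda_1}(d/dt-i(\lambda-\lambda_1))f=0$, a monic equation with bounded coefficients. Keep $\lambda_1$ and the initial data, and replace each $\lambda$ by the corresponding element of $\Lambda'$. By Gronwall's inequality the solution changes on $[-1,1]$ by $O(|\bw-\bw'|\|h\|)$. Multiply by $e^{i\lambda_1t}$, sum over the groups, take the real part and apply $\Pi$. This yields a vector of $V(\bw')$ within $C|\bw-\bw'|\|h\|$ of $h$. The same holds with $\bw$ and $\bw'$ exchanged, which proves the lemma.
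\end{proof}

Thus $\mathcal C=\bigcup_{\bw\in\Omega^n}V(\bw)$ is a closed cone, and it is the closure of the projected sums of $n$ sinusoids. If $\mu$ is a point of $\mathcal C$ nearest to $x$, then $z_{\max}=\|\mu\|^2/2$ and $\chi_n^2=\|x-\mu\|^2$. The nearest point is unique wherever the distance to $\mathcal C$ is differentiable, hence almost surely.

\subsection{An upper bound for exceptional frequencies}
The next bound has an unspecified constant but the correct dependence on the level. For Gaussian bounds of this type see \citet{Talagrand94}; we need a version on the sphere.

\begin{lemma}\label{crude}
Let $Q\subset\Omega^k$, $k\le n+2$, be covered by $n_Q$ unit cubes, and let $\beta$ have the law ${\rm Beta}(3k/2,(N'-3k)/2)$. Then for $0<v<1$ and $z\ge0$,
\begin{align*}
\Pr\{\sup\nolimits_Q\|\sP(\bw)x\|^2>v\|x\|^2\}&\le Cn_Q\Pr\{\beta>v\},\\
\Pr\{\sup\nolimits_Q\|\sP(\bw)x\|^2>2z\}&\le Cn_Q\int_z^\infty Z^{3k/2-1}e^{-Z}dZ .
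\end{align*}
\end{lemma}
\begin{proof}
The second bound follows from the first by conditioning on $\|x\|$, because $\beta\|x\|^2$, with independent factors, is chi-square with $3k$ degrees of freedom. Integrating the beta density gives
\begin{equation}\label{betalow}
\Pr\{\beta>v\}\ge c(N'v)^{3k/2-1}(1-v)^{(N'-3k)/2}.
\end{equation}
In particular $\Pr\{\beta>1/N'\}\ge c$, so we may assume $N'v\ge1$. Put $a=\sqrt{(1-v)/(N'v)}\le1$.

For $\bw$ in a small cube about $\bw_0$, the unit vectors of $V(\bw)$ are $\sP(\bw)e/\|\sP(\bw)e\|$, with $e$ on the unit sphere of $V(\bw_0)$. By Lemma~\ref{lip} this is a Lipschitz parametrization by $3k-1$ variables. So the unit vectors under consideration are covered by $Cn_Qa^{1-3k}$ pieces, each a $C$-Lipschitz image of a subset of a cube of side $c_1a$, with $c_1$ a small constant. By (\ref{betalow}) it suffices to show, for one piece $S$, that
\begin{equation}\label{piece}
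\Pr\{\sup\nolimits_{e\in S}(x,e)>\sqrt v\|x\|\}\le C(N'v)^{-1/2}(1-v)^{(N'-1)/2}.
\end{equation}

Fix $e_0\in S$ and write $x/\|x\|=\pm e_0\cos\phi+e^\perp\sin\phi$. Here $e^\perp$ is uniform on the unit sphere orthogonal to $e_0$, and the independent angle $\phi\in[0,\pi/2]$ has density at most $C\sqrt{N'}\sin^{N'-2}\phi$. Put $Y=\sup_S(e^\perp,e-e_0)\ge0$ and $G=\sqrt{N'}Y/a$. The increments of $\sqrt{N'}(e^\perp,e)$ have sub-Gaussian norm at most $C\|e-e'\|$. By Dudley's inequality, the sub-Gaussian norm of $\sqrt{N'}Y$ is at most a constant times the sum of the diameter and the entropy integral of $S$ \citep[Theorems 3.4.6 and 8.1.6]{Vershynin18}. This sum is $O(c_1a)$. So for small $c_1$ we have $\E e^{2G^2}\le2$, and also $G\le\sqrt{N'}/4$.

The event $G>N'v/2$ can occur only if $v\le1/2$. Its probability is at most $2e^{-(N'v)^2/2}$, which is within the bound (\ref{piece}). Suppose now that $G\le N'v/2$, so that $Y\le\sqrt v/2$. The event in (\ref{piece}) implies $\cos\phi+Y\sin\phi>\sqrt v$. Hence $\cos\phi>\sqrt v/2$ and, on squaring,
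\[
\sin^2\phi\,(1-2Y\cot\phi-Y^2)<1-v .
\]
If $\sin^2\phi>1-v$, then $\cot\phi<1/(a\sqrt{N'})$, so $2Y\cot\phi+Y^2\le(2G+G^2)/N'\le1/2$. In all cases, therefore,
\[
\sin^{N'-1}\phi\le(1-v)^{(N'-1)/2}e^{2G+G^2}.
\]
Integrate the density of $\phi$ over this range, inserting the factor $2\cos\phi/\sqrt v>1$. Averaging over $G$ gives (\ref{piece}).
\end{proof}

Let $L_*$ be the sum of $2n+q$ copies of $L$. We say that $\omega$ is \emph{near} $\omega'$ if $\omega-\omega'$ or $\omega+\omega'$ lies in $L_*$. The ends of a chain of at most $2n+q$ links are near each other. The frequencies near a given one are covered by $C\eta^{-2(2n+q)}$ unit intervals. Put $p=2(2n+q)(n+2)$.

The \emph{base frequencies} are $0$ and the frequencies of $\mathcal B$. A tuple in the interior of $\Omega^n$ is \emph{regular} if, for each $k$, we have $2\omega_k\notin L$ and $\omega_k$ is near neither a base frequency nor another entry. The regular tuples form an open set. The remaining tuples are covered by $CW^{n-1}\eta^{-p}\le\delta W^n$ unit cubes, provided $\gamma p\le1/2$.

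\subsection{An exact integral formula}
Put $u=(t-\bar t)/\sigma_t$ and
\[
c_k=\sqrt2\cos(\omega_k(t-\bar t)+\varphi_k),\qquad s_k=\sqrt2\sin(\omega_k(t-\bar t)+\varphi_k).
\]
Let $\mathcal M$ consist of the vectors $\mu=\Pi\sum r_kc_k$ with all $r_k>0$ and with regular $\omega_1<\dots<\omega_n$. By Lemma~\ref{orth}(b), $\mu$ determines its parameters, the phases being taken modulo $2\pi$. Every point of $\mathcal C\setminus\mathcal M$ lies in $V(\bw)$ for a non-regular $\bw$, since a frequency with zero amplitude can be moved to $\omega_{\min}$.

For $i,j\le2$, Lemma~\ref{orth} and the product formulae for sines and cosines give
\begin{equation}\label{upc}
(\Pi u^ic_k,\Pi u^jc_l)=1_{k=l}\int u^{i+j}d\nu+O(\eta),\qquad(\Pi u^ic_k,\Pi u^js_l)=O(\eta),
\end{equation}
and the first relation also holds for two sines. The operators $\partial_{r_k}$, $r_k^{-1}\partial_{\varphi_k}$, $(\sigma_tr_k)^{-1}\partial_{\omega_k}$ map $\mu$ to $\Pi c_k$, $-\Pi s_k$, $-\Pi us_k$. These vectors span the tangent space $\mathcal T$, and their Gram matrix is $\mathsf G=\mathsf I+O(\eta)$. So the volume element of $\mathcal M$ is
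\begin{equation}\label{vol}
d\mu=(1+O(\eta))\prod\sigma_tr_k^2\,dr_k\,d\varphi_k\,d\omega_k .
\end{equation}
In the same frame, the second fundamental form in a normal direction $\xi$ is a block-diagonal matrix $\mathsf H$ with blocks
\begin{equation}\label{hess}
-\frac1{r_k}\begin{pmatrix}0&0&0\\0&0&(\xi,uc_k)\\0&(\xi,uc_k)&(\xi,u^2c_k)\end{pmatrix}.
\end{equation}
The map $(\mu,\xi)\mapsto\mu+\xi$ of the normal bundle has Jacobian $J(\mu,\xi)=\det(\mathsf G-\mathsf H)/\det\mathsf G$.

Let $\xi$ be a standard Gaussian vector in the $m$-dimensional normal space. Put $\hat\sigma=1$ for $z_{\max}$ and $\hat\sigma=\|\xi\|/\sqrt m$ for $z^*_{\max}$. In both cases $\tilde\xi=\xi/\hat\sigma$ is independent of $\hat\sigma$, and $g(Z)=\E\,\hat\sigma^de^{-\hat\sigma^2Z}$. Define
\[
\Psi(\mu)=\E\big[J(\mu,\tilde\xi)\,1\{\mu\text{ is a point of $\mathcal C$ nearest to }\mu+\tilde\xi\}\big].
\]
On the event in this formula $J\ge0$, by the second-order condition for a minimum.

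Since the nearest point is almost surely unique, the area formula gives
\begin{equation}\label{exact}
\FAP(z)=(2\pi)^{-d/2}\int_{\mathcal M\cap\{\|\mu\|^2>2z\}}g(\|\mu\|^2/2)\,\Psi(\mu)\,d\mu+I(z),
\end{equation}
where $I(z)$ is the probability of a false alarm with the nearest point outside $\mathcal M$. Indeed, the Gaussian density at $\mu+\xi$ factorizes, and the statistic equals $\|\mu\|^2/(2\hat\sigma^2)$. The normal space is constant along each ray of $\mathcal M$, so for fixed $\xi$ we may substitute $\mu\to\hat\sigma\mu$ on the ray. This produces the factor $\hat\sigma^de^{-\hat\sigma^2\|\mu\|^2/2}$. Both $J$ and the nearest-point property are invariant under a common scaling of $\mu$ and $\xi$, and (\ref{exact}) follows.

For $k=n$ in Lemma~\ref{crude}, the variable $m\beta/(2(1-\beta))$ has density $Z^{d/2-1}g(Z)/\Gamma(d/2)$, with $g$ from (\ref{student}). So for both statistics that lemma, applied to the non-regular tuples, yields
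\begin{equation}\label{irr}
0\le I(z)\le\delta\int_z^\infty p_0(Z)\,dZ .
\end{equation}

Now write $r_k^2=2YD_k$ with $\sum D_k=1$. Then $Z=\|\mu\|^2/2=\kappa Y$, where $\kappa=1+O(\eta)$ does not depend on $Y$. For one component and $y=r^2/2$ we have
\[
(2\pi)^{-3/2}\,2\pi\sigma_t|\Omega|\,r^2dr=W\sqrt y\,dy .
\]
Using (\ref{vol}), we can therefore rewrite (\ref{exact}) as
\begin{equation}\label{exact2}
\FAP(z)=\int_z^\infty p_0(Z)\,\E\bar\Psi(Z\bm D)\,dZ+I(z).
\end{equation}
Here $\bar\Psi(\bm y)$ is, up to a factor $1+O(\eta+\delta)$, the mean of $\Psi$ over the phases and the ordered regular tuples, taken at $r_k^2=2y_k/\kappa$.

\subsection{The probability that a critical point is the global maximum}\label{sec_glob}
Let $F$ be the distribution function of $\max_{\omega\in\Omega}\|\sP(\omega)x\|^2/2$, the single-frequency maximum with known variance.

\begin{lemma}\label{key}
Let $\mu\in\mathcal M$, $r=\min r_k$ and $y=r^2/2$. If $y\ge0.7b$, then
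\[
(1-C\eta)F((1-C\eta)y)-\delta\le\frac{\Psi(\mu)}{\prod(1-r_k^{-2})}\le(1+C\eta)F((1+C\eta)y)+\delta .
\]
If $y\le0.8b$, then $\Psi(\mu)\le C(F(0.9b)+\delta)^{1/2}\prod(1+r_k^{-2})$.
\end{lemma}

There is no upper limit on the amplitudes here. This is what makes Theorem~\ref{main} uniform in $z$.

\begin{proof}
Let $\mathcal U\supset\mathcal T$ be the span of $\Pi u^jc_k$ and $\Pi u^js_k$, $j\le2$, $k\le n$. Realize $\xi$ as $x-\sP_{\mathcal T}x$. Call $\omega\in\Omega$ \emph{remote} if it is near neither a base frequency nor any $\omega_k$, and put
\[
\mathcal S=\sup_{\omega\ \rm remote}\|\sP(\omega)(x-\sP_{\mathcal U}x)\| .
\]
By (\ref{hess}), $J(\mu,\xi)$ depends only on $\sP_{\mathcal U}x$, so it is independent of $\mathcal S$.

\emph{Step 1: a typical event.} Let $\theta\le10^{-3}$ be a small constant, chosen below independently of $\gamma$. Take $\gamma\le\theta/(6p)$, and small enough to serve for $n=1$ as well. Let $\mathcal G$ be the event that
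\begin{enumerate}
\item[(i)] $\|\sP_{\mathcal U}x\|^2\le\theta b$ and $|\hat\sigma-1|\le\eta$;
\item[(ii)] $\|\sP(\bw')x\|^2\le\theta b$ for all tuples of at most $n+2$ non-remote frequencies;
\item[(iii)] $\|\sP(\bw')x\|^2\le2.2b$ for all tuples of at most $n$ frequencies that are near the first of them.
\end{enumerate}
Part (i) fails with probability at most $\delta$, by chi-square tail bounds and (\ref{eta}). The tuples in (ii) and (iii) are covered by $CW^{\theta/6}$ and $CW^{1+\theta/6}$ unit cubes respectively. Hence $\Pr(\mathcal G)\ge1-\delta$ by Lemma~\ref{crude}.

We work on $\mathcal G$ until Step~4. If $\Pi h\in V(\bw')$, then
\begin{equation}\label{small}
|(\tilde\xi,h)|\le3\sqrt{\theta b}\,\|h\|\ \text{ in case (ii)},\qquad
|(\tilde\xi,h)|\le\sqrt{2.5b}\,\|h\|\ \text{ in case (iii)}.
\end{equation}
For remote $\omega$, Lemma~\ref{orth}(c) gives $\|\sP(\omega)\sP_{\mathcal U}\|\le C\eta$. Together with (i) and (iii), this shows that
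\begin{equation}\label{remote}
\sup_{\rm remote}\|\sP(\omega)\tilde\xi\|=\mathcal S+O(\eta\sqrt b),\qquad
\sup_{\rm remote}\|\sP(\omega)x\|=\mathcal S+O(\eta\sqrt b).
\end{equation}
Note that $\mu$ is nearest to $\mu+\tilde\xi$ if and only if
\begin{equation}\label{nearest}
2(\tilde\xi,h)\le\|h\|^2\quad\text{for all }h=\mu'-\mu,\ \mu'\in\mathcal C .
\end{equation}

\emph{Step 2: (\ref{nearest}) implies $\mathcal S\le(1+C\eta)r+C\eta\sqrt b$.} Let $\omega$ be remote, $a=\|\sP(\omega)\tilde\xi\|$, and $r_k=r$. Exchange the weakest component for the fit at $\omega$, that is, take $h=\sP(\omega)\tilde\xi-r\Pi c_k$. Then (\ref{nearest}) gives $2a^2\le a^2+(1+C\eta)r^2+C\eta ar$. So $a\le(1+C\eta)r$, and we apply (\ref{remote}).

\emph{Step 3: if $r^2\ge1.4b$ and $\mathcal S\le(1-C\eta)r$ with $C$ large enough, then (\ref{nearest}) holds.} Let $\mu'\in V(\bw')$, $\bw'\in\Omega^n$. Form a graph whose vertices are the base frequencies, the $n$ \emph{old} frequencies $\omega_k$ and the $n$ \emph{new} frequencies $\omega'_k$, with edges joining linked frequencies. By regularity, a connected component with an old vertex contains no other old vertex and no base frequency.

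Split the signal $h=\mu'-\mu$ as $\sum h_\cK$, according to the components $\cK$ that contain its frequencies. By Lemma~\ref{orth}(c), $\|h\|^2\ge(1-\eta_1)\sum\|h_\cK\|^2$ with $\eta_1=O(\eta)$. Let $j_\cK$ be the number of new vertices in $\cK$ minus the number of old ones. Since $\sum j_\cK=0$, it suffices to prove, for a suitable $\eta_2=O(\eta)$, that
\begin{equation}\label{gain}
G_\cK:=2(\tilde\xi,h_\cK)-(1-\eta_1)\|h_\cK\|^2\le j_\cK(1-\eta_2)r^2 .
\end{equation}
A bound $|(\tilde\xi,h_\cK)|\le a\|h_\cK\|$ implies $G_\cK\le a^2/(1-\eta_1)$. Also, $\tilde\xi$ is orthogonal to $\mathcal B$ and to $c_k,s_k,us_k$. There are six cases.
\begin{enumerate}
\item $\cK$ is a single old vertex. Then $h_\cK=-r_kc_k$ and $G_\cK=-(1-\eta_1)r_k^2\|c_k\|^2\le-(1-\eta_2)r^2$. This fixes $\eta_2$.
\item $\cK$ contains only base frequencies. Then $h_\cK\in\mathcal B$ and $G_\cK\le0$.
\item $\cK$ contains an old or a base frequency, and $j_\cK\ge1$. None of its frequencies is remote, so $G_\cK\le10\theta b$ by (\ref{small}).
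\item $\cK$ consists of two or more new vertices. Then $G_\cK\le2.6b<2(1-\eta_2)r^2$ by (\ref{small}).
\item $\cK$ is a single new vertex. If it is remote, (\ref{gain}) follows from (\ref{remote}) and the assumption on $\mathcal S$. Otherwise $G_\cK\le10\theta b$.
\item $\cK$ consists of an old vertex $\omega_k$ and one new vertex $\omega'$. We must show that $G_\cK\le0$.
\end{enumerate}
In the last case we claim that some $f\in{\rm span}(c_k,s_k,us_k)$ satisfies
\begin{equation}\label{reach}
\|h_\cK-f\|\le C\|h_\cK\|^2/r_k .
\end{equation}
By homogeneity take $r_k=1$. We may suppose that $a=\|h_\cK\|$ is below a small constant, since otherwise $f=0$ will do. Write $h_\cK={\rm Re}(\alpha'e^{i\omega't}-\alpha e^{i\omega_kt})$ with $|\alpha|=\sqrt2$. Both frequencies exceed $1$, as they are not linked to $0$. Apply (\ref{mult}) to $\zeta(\cdot-\omega_k)$ and to $(\cdot-\omega_k)\zeta(\cdot-\omega_k)$:
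\[
|\alpha'\zeta(\omega'-\omega_k)-\alpha|\le Ca,\qquad|\alpha'\zeta(\omega'-\omega_k)|\,|\omega'-\omega_k|\le Ca .
\]
These inequalities give $|\omega'-\omega_k|\le Ca$, hence $\zeta(\omega'-\omega_k)=1$, and then $|\alpha'-\alpha|\le Ca$. Taylor's formula proves (\ref{reach}) with $f={\rm Re}[(\alpha'-\alpha+i\alpha(\omega'-\omega_k)t)e^{i\omega_kt}]$.

Now $\Pi(h_\cK-f)\in V(\omega_k,\omega_k,\omega')$. By (\ref{small}), (\ref{reach}) and $r_k^2\ge b$,
\[
2(\tilde\xi,h_\cK)=2(\tilde\xi,h_\cK-f)\le C\sqrt\theta\,\|h_\cK\|^2 .
\]
For small $\theta$ this gives $G_\cK\le0$ and completes Step~3.

\emph{Step 4: averaging.} Hadamard's inequality gives $|J(\mu,\xi)|\le C\prod(1+\|\sP_{\mathcal U}\xi\|/r_k)^2$. The vectors $\sP_{\mathcal U}\xi$ and $\sP_{\mathcal U}\tilde\xi$ have bounded moments of each order. So for either argument $\xi$ or $\tilde\xi$,
\begin{equation}\label{J2}
(\E J^2)^{1/2}\le C\prod(1+r_k^{-2}).
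\end{equation}
By (\ref{remote}) and (ii), for $a\ge\sqrt b$,
\begin{equation}\label{SF}
F((1-C\eta)a^2/2)-\delta\le\Pr\{\mathcal S\le a\}\le F((1+C\eta)a^2/2)+\delta .
\end{equation}
If $y\le0.8b$, Step~2 shows that on $\mathcal G$ the event (\ref{nearest}) forces $\mathcal S\le\sqrt{1.7b}$. The second assertion of the lemma follows from (\ref{J2}), (\ref{SF}) and the Cauchy--Schwarz inequality.

Let $y\ge0.7b$. On $\mathcal G$ the entries of $\mathsf H$ are $O(\sqrt\theta)$, so for small $\theta$ we have $J(\mu,\tilde\xi)=(1+O(\eta))J(\mu,\xi)>0$. By (\ref{J2}), the complement of $\mathcal G$ contributes at most $\delta$ to the expectations involved. Steps 2 and 3, and the independence of $J(\mu,\xi)$ and $\mathcal S$, place $\Psi(\mu)$ between the two numbers
\[
(1\pm C\eta)\,\E J(\mu,\xi)\,\Pr\{\mathcal S\le(1\pm C\eta)r\}\pm\delta .
\]
It remains to compute $\E J(\mu,\xi)$. Replacing $\mathsf G$ by $\mathsf I$ changes it by $O(\eta)$, and
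\[
\det(\mathsf I-\mathsf H)=\prod_k\Big(1+\frac{(\xi,u^2c_k)}{r_k}-\frac{(\xi,uc_k)^2}{r_k^2}\Big).
\]
By (\ref{upc}), $(\xi,uc_k)$ has variance $1+O(\eta)$, and variables with different $k$ have covariances $O(\eta)$. Gaussian moments are polynomials in the covariances, so $\E J(\mu,\xi)=\prod(1-r_k^{-2})+O(\eta)$. Now apply (\ref{SF}).
\end{proof}

\subsection{The single-frequency distribution}
For $n=1$, Lemma~\ref{key} expresses the density of $F$ through $F$ itself. We solve this approximate differential equation, in the spirit of the method of \citet{Chen75} for Poisson approximation.

\begin{lemma}\label{single}
For $y\ge1$ we have $|F(y)-e^{-\tau(y)}|\le C\varepsilon(1+\tau(y))^{-4n}+\delta$.
\end{lemma}
\begin{proof}
Write $F(y)=\Phi(s)$ with $s=\tau(y)$. Then $\Phi$ is non-increasing and $\Phi(0+)=1$. Apply (\ref{irr}), (\ref{exact2}) and Lemma~\ref{key} with one frequency and known variance, so that $p_0=\tau$. For $s\le\tau(3b/4)$ they give $-d\Phi=f(s)\,ds+d\iota$, where $\iota$ is a positive measure with $\iota((0,s])\le\delta s$, and
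\begin{equation}\label{ode}
(1-C\varepsilon)\Phi((1+C\varepsilon)s)-\delta\le f(s)\le(1+C\varepsilon)\Phi((1-C\varepsilon)s)+\delta .
\end{equation}
For $y\le2b$ we have used $\tau((1+O(\eta))y)=(1+O(\varepsilon))\tau(y)$. For $y>2b$, all the values of $F$ involved exceed $1-\delta$ by Lemma~\ref{crude}. Fix $X=W^{c_2}$, with $c_2>0$ so small that $8X\le\tau(3b/4)$ and that the present $\delta$ is $O(X^{-2})$.

For $1\le s\le X$, integration over $[s,2s]$ gives $\Phi(s)\ge s(\Phi(4s)/2-\delta)$, that is,
\[
\Phi(4s)\le2\Phi(s)/s+2\delta .
\]
Once $s$ exceeds a constant, $2/s\le4^{-4n-1}$. By induction $\Phi(s)\le C(1+s)^{-4n-1}+C\delta$ for $s\le4X$.

Next let $0<s\le X$. Integrating the upper bound in (\ref{ode}) shows that
\[
\Phi((1-C\varepsilon)s)-\Phi((1+C\varepsilon)s)\le C'\varepsilon s\,\Phi(s/2)+C'\delta s .
\]
Inserting this in (\ref{ode}), we get $|f(s)-\Phi(s)|\le C\varepsilon(1+s)^{-4n}+C/X$. Finally,
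\[
\Phi(s)-e^{-s}=\int_0^se^{s'-s}\big((\Phi-f)(s')\,ds'-d\iota(s')\big),
\]
which proves the lemma for $s\le X$. For $s>X$, both $\Phi(s)$ and $e^{-s}$ are $O(1/X)$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
Put $\varpi(y)=\min(1,e^{4n(y-b)})$. If $y=\min y_k\ge3b/4$, Lemmas~\ref{key} and~\ref{single} give
\[
\bar\Psi(\bm y)=e^{-\tau(y)}\prod\Big(1-\frac1{2y_k}\Big)_++O(\varepsilon\varpi(y)+\delta).
\]
Here the factors $1+O(\eta)$ in the argument of $F$ are removed as in (\ref{ode}), and we use $\tau(y)\ge e^{b-y}/2$. If $y<3b/4$, the main term is at most $\delta$. In that case also $\bar\Psi(\bm y)\le\delta\prod(1+1/y_k)$, since $F(0.9b)\le\delta$. The product $\prod(1+1/D_k)$ has a finite mean. So (\ref{irr}) and (\ref{exact2}) yield, for $z\ge1$,
\begin{equation}\label{error}
|\FAP(z)-P(z)|\le\int_z^\infty p_0(Z)\big(C\varepsilon\tilde R(Z)+\delta\big)dZ,\qquad\tilde R(Z)=\E\varpi(ZD_{\min}).
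\end{equation}

We must compare the right side with $P(z)$. For $0\le y<Z/n$, the set $\{ZD_{\min}>y\}$ is the simplex contracted about its centre by the factor $1-ny/Z$. The Dirichlet density is bounded, and it is bounded away from zero on the simplex contracted by $1/2$. Hence
\[
c(1-ny/Z)_+^{n-1}\le\Pr\{ZD_{\min}>y\}\le C(1-ny/Z)_+^{n-1}\qquad(y\ge0),
\]
where $s_+^0$ means $1_{s>0}$. The upper bound holds for $y<0$ too. It follows that
\[
R(Z)\ge c(1-nb/Z)_+^{n-1},\qquad
\tilde R(Z)\le CZ^{1-n}\int_0^\infty e^{-4ns}(Z-nb+ns)_+^{n-1}ds .
\]

Put $z_0=nb-\sqrt b$ and $z_1=nb+1$. For $Z\ge z_1$ we obtain $\tilde R(Z)\le CR(Z)$ and $R(Z)\ge cb^{1-n}$. Since $|g'/g|\le2$, we also have $P(z_1)\ge cb^{1-n}p_0(z_1)$. For $z_0\le Z\le z_1$,
\[
\tilde R(Z)\le Cb^{1-n}e^{-4(z_1-Z)},\qquad p_0(Z)\le p_0(z_1)e^{2(z_1-Z)} .
\]
Therefore, for all $z\ge z_0$, the right side of (\ref{error}) is at most
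\[
C\big(\varepsilon+\delta\,b^{n-1}e^{2\sqrt b}\big)P(z).
\]
As $b^{n-1}e^{2\sqrt b}=W^{o(1)}$, the theorem is proved for $z\ge z_0$.

For $Z\le z_0$ we have $R(Z)\le\exp(-\tau(b-\sqrt b/n))$, which decreases faster than any power of $W$. Since $\int_0^\infty p_0=A_n\Gamma(d/2)$, it follows that $P(0)-P(z_0)\le\delta$. For known variance, $P(0)\ge1-\delta$ by the Poisson interpretation. For (\ref{student}), we have $g(0)=\E\hat\sigma^d\ge1$, and $e^Zg(Z)$ is smallest at $Z=d/2$, so $g(Z)\ge e^{-Z-d^2/(2m)}$. Thus in both cases $P(z_0)\ge1-O(\varepsilon+\delta)$. The estimate already proved at $z_0$, together with $\FAP\le1$, now shows that $P(z_0)$ and $\FAP(z_0)$ are both $1+O(\varepsilon+\delta)$. By monotonicity the same holds on $[0,z_0]$. \qed

\section{Comparison with the Rice estimate}\label{sec_comp}
We can now say exactly how conservative (\ref{rice}) is. Put $Q_n(s)=\Pr\{D_{\min}>s\}$. For $n\ge2$ this function is continuous and decreases strictly from $Q_n(0)=1$ to $Q_n(1/n)=0$. For example,
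\[
Q_2(s)=\frac2\pi\Big(\arcsin v+v\sqrt{1-v^2}\Big),\qquad v=(1-2s)_+ .
\]

\begin{corollary}
Fix $n\ge2$, $q$ and $K$, and consider $z_{\max}$ along a sequence of samplings with $\Delta\to0$.

\textup{(a)} Uniformly in $z\ge1$, we have $\FAP(z)/M(z)=Q_n(b/z)+o(1)$. In particular $\FAP\le(1+o(1))M$, and $\FAP\sim M$ if and only if $z/\log W\to\infty$.

\textup{(b)} Let $T_1<T_2<\dots$ be a unit-rate Poisson process on $(0,\infty)$. For $0<\alpha<1$, define $s_\alpha$ by $\Pr\{T_1\cdots T_n<e^{-s_\alpha}\}=\alpha$. The true threshold of level $\alpha$ is $z_\alpha=nb+s_\alpha+o(1)$, and
\[
M(z_\alpha)\sim\frac{\Gamma(3/2)^n\,n^{3n/2-1}}{n!\,\Gamma(3n/2)}\,e^{-s_\alpha}(\log W)^{n-1}.
\]
\end{corollary}
\begin{proof}
(a) We have $\tau(b-\sqrt b)\to\infty$ and $\tau(b+\sqrt b)\to0$. So $R(Z)$ lies between $Q_n((b+\sqrt b)/Z)-o(1)$ and $Q_n((b-\sqrt b)/Z)+o(1)$, and hence equals $Q_n(b/Z)+o(1)$ uniformly. Insert this in
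\[
P(z)/M(z)=\int_0^\infty(1+s/z)^{d/2-1}e^{-s}R(z+s)\,ds .
\]
The claim follows from Theorem~\ref{main}, because $Q_n(b/z)$ is a uniformly continuous function of $z/b$ that vanishes for $z\le nb$.

(b) The points of the Poisson process of Section~\ref{sec_mot} can be defined by $\tau(y_k)=T_k$. Since $\tau(b+s)\to e^{-s}$, we get $\sum_{k\le n}y_k-nb\to-\log(T_1\cdots T_n)$. The limit has a continuous, strictly increasing distribution function, so Theorem~\ref{main} gives $z_\alpha$. Substitute it in (\ref{rice}) and use $We^{-b}=b^{-1/2}$.
\end{proof}

The large root of $M(z)=\alpha$ is $nb+(n-1)\log b+O(1)$. So the threshold derived from (\ref{rice}) is too high by $(n-1)\log\log W+O(1)$. The two formulae already differ at moderate bandwidths: for $n=2$, $W=1000$ and $z=22$, (\ref{double}) gives about $0.009$ and (\ref{rice}) about $0.027$.

\section{Examples of time sampling}\label{sec_ex}
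\emph{Even sampling.} Let $t_i=-1+(2i-1)/N$ with equal weights, and let $\rho=1/2$. The inequality $\sin s\ge s(\pi-s)/\pi$ on $[0,\pi]$ gives
\[
|\hat\nu(\omega)-\hat\rho(\omega)|=\Big|\frac{\sin\omega}{N\sin(\omega/N)}-\frac{\sin\omega}\omega\Big|\le\frac1{\pi N-\omega},\qquad0<\omega<\pi N .
\]
So Condition S holds when $\omega_{\max}\le\pi N/2-1/\eta$, where $\pi N/2$ is the Nyquist frequency. For $\Omega=[0,\pi N/2-\sqrt N]$ the relative error in Theorem~\ref{main} is $O(N^{-c})$.

\emph{Random sampling with gaps.} Let the $t_i$ be independent with any density $\rho\le K$, for instance uniform over observing nights and seasons that fill a fixed fraction of the time span. Let the weights be fixed, with bounded ratios, and let $\Omega=[0,\omega_{\max}]$ with $\omega_{\max}\ge1$. The derivative of $\hat\nu-\hat\rho$ is at most $2$ in modulus. Hoeffding's inequality on a grid of step $\eta/4$ therefore shows that Condition S fails with probability at most $C(\omega_{\max}+1/\eta)\eta^{-1}e^{-cN\eta^2}$. Hence it holds with
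\[
\eta=C\sqrt{\log(N\omega_{\max})/N}
\]
with probability at least $1-1/N$. Theorem~\ref{main} then applies conditionally on the times. The error tends to zero when $W\to\infty$ and $\log W=o(N^{1/3})$, and it decreases as a power of $W$ when $W$ is at most a fixed power of $N$.

\emph{The need for a sampling condition.} Without such a condition, even the inequality in (\ref{rice}) can fail. Take an empty base model, the times $j/k$ for $|j|\le k$, and $\Omega=[0,\pi k]$. Give unit weight to all points except $t=0$. For large $k$, the weight at $t=0$ can be chosen so that $W$ has any prescribed positive value. The signals $\sin\pi lt$, $1\le l<k$, are orthogonal whatever this weight is. So $2z_{\max}$ is at least the largest of $k-1$ independent squared standard Gaussians. As $k\to\infty$, $\FAP(z)\to1$ for every $z$, while $M(z)$ does not change.

\section{Conclusions}
Under one condition on the spectral window, (\ref{law}) gives the null distribution of the multi-frequency periodogram with a small relative error, from its bulk to arbitrarily remote tails. Coalescing frequencies, aliases and linear base models are accounted for in the proof. An unknown noise variance only replaces $e^{-Z}$ by the kernel (\ref{student}), with no restriction of the type $z\ll N$. The main difference from the Rice estimate is the factor $e^{-\tau}$, which expresses that no unused peak exceeds the weakest fitted component.

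We have not computed the constants in Theorem~\ref{main}, so it does not certify a numerical error for a particular dataset. The theorem also keeps $n$ fixed and treats the frequencies of the base model as known. Base frequencies that are refitted together with the new ones are not covered.

\end{document}
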